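# Weakly Supervised Disentanglement without Invertibility: Pairs That Share Three Factors Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for weakly supervised disentanglement typically assume that an observation determines its factors of variation, or would do so once additive noise is removed. Occlusion and sensor noise break this assumption, and the standard theory of latent variables under general noise asks for three views of each sample. We show that match pairs are enough. Let the generator be an unknown Markov kernel, subject only to a completeness condition. Suppose that for every set of $k$ of the $n$ factors we observe pairs sharing those factors. If $3\le k\le n-1$ and the factors are generically dependent, then distribution matching recovers the posterior of every factor, up to a relabeling of its values. The only further ambiguity is one global sign, which disappears once an observation can more than double the probability of an event involving two factors. The threshold is sharp: the guarantee fails for $k\le2$, and it fails for independent factors at every $k$. We also show that share pairing combined with rank pairing identifies a continuous factor with no condition on dependence, although neither method does so alone.

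## 1 Introduction

An image is produced from factors such as shape, pose and color, but it often fails to reveal them exactly. Objects are hidden, photons are scarce, and the noise depends on the scene. The most that an encoder can then report is the posterior distribution of each factor.

Unlabeled samples cannot single out the factors (Locatello et al., 2019). Shu et al. (2020) showed that weak supervision can, for example through pairs of observations that share some factors. Their theory assumes an invertible deterministic generator, as do its successors (Locatello et al., 2020; von Kügelgen et al., 2021; Brehmer et al., 2022; Yao et al., 2024). In that setting a shared factor is a function taking the same value on both members of a pair. Under noise there is usually no such function.

There is also a classical reason to expect pairs to fail. Two noisy views of a latent variable leave a rotation undetermined (Chang, 1996; Anandkumar et al., 2012). Work that allows general unknown noise therefore uses three conditionally independent views, or an anchor-type condition on the noise (Hu & Schennach, 2008; Allman et al., 2009; Vandermeulen & Scott, 2019; Zheng et al., 2025).

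We show that dependence among the factors, usually regarded as an obstacle to disentanglement (Träuble et al., 2021), can replace the third view. Our contributions are as follows.

1. We extend consistency to stochastic generators and give its calculus, which differs from the deterministic one.
2. We prove that match pairs sharing at least three factors identify the posterior of each factor under unknown, non-additive noise (Theorem 1). The condition on the prior is explicit, does not involve the generator, and is generic for both finite and continuous factors (Theorem 2).
3. We prove matching impossibility results (Theorem 3). In particular, changing one factor at a time generically guarantees disentanglement exactly when there are at least four factors.
4. We prove that share pairing and rank pairing together identify a continuous factor, even when the factors are independent (Theorem 4).
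5. For finite models, we give a spectral recovery procedure with the parametric rate (Proposition 1).

## 2 From Deterministic to Stochastic Distribution Matching

A *model* consists of a prior on factors $S=(S_1,\dots,S_n)$ and a Markov kernel that draws an observation $X$ given $S$. All variables take values in standard Borel spaces. The kernel absorbs noise, occlusion and nuisance variables, all of which may depend on $S$. The oracle has factors $S$ and prior $p$. The learned model has latent codes $Z=(Z_1,\dots,Z_n)$ and prior $q$, and its latent spaces need not be those of the oracle.

We use the paired supervision methods of Shu et al. (2020). Each member of a pair is rendered by an independent call to the kernel.

In **match pairing** on $I\subseteq[n]$, one draws $S_I$, draws the remaining factors twice independently given $S_I$, and observes the two renderings $(X,X')$. A *design* $\mathcal I$ is a family of sets $I$, with one dataset for each. The design of all $k$-element sets is called *$k$-sharing*. Thus $k=1$ is complete share pairing and $k=n-1$ is complete change pairing.

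In **rank pairing** on a real factor $i$, one draws $S,S'$ independently and observes $(X,X',Y)$, where $Y=\mathbf 1\{S_i\ge S_i'\}$.

The learner selects a model that reproduces these distributions. We write $M(I)$ when the two models have the same match-pairing distribution on $I$.

## 3 Defining Disentanglement under Noise

### 3.1 Replacing Invertibility with Completeness

For a design $\mathcal I$, the hypothesis class $\mathcal H(\mathcal I)$ consists of the models satisfying two assumptions.

**Assumption 1 (Support).** No factor is constant, and the prior has the same null sets as the product of its marginals.

**Assumption 2 (Completeness).** If $u=\sum_{I\in\mathcal I}u_I(S_I)$ with square-integrable terms, and $\mathbb E[u\mid X]=0$, then $u=0$.

Assumption 2 holds whenever different distributions of the factors produce different distributions of the observation. Examples are injective deterministic generators, the same generators followed by Gaussian noise, and Poisson counts with an injective rate vector.

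It also allows much greater losses. Under $k$-sharing, it holds if $X$ displays a uniformly random set of $k$ factors, with their indices, and nothing else. For factors of bounded cardinality and fixed $k$, it can hold with only $O(n^k)$ possible observations, although there are exponentially many latent states.

### 3.2 Consistency of Posteriors

A *relabeling* is a bimeasurable bijection between sets of full measure.

**Consistency.** We write $C(I)$ if there is a relabeling $\varphi$ such that
$$(\varphi(S_I),X)\overset d=(Z_I,X),$$
where the left side is drawn from the oracle and the right side from the learned model.

This describes both the generator and the encoder. Fixing $Z_I=\varphi(s_I)$ generates the same distribution of observations as fixing $S_I=s_I$. Likewise, the learned posterior of $Z_I$ is the relabeled true posterior of $S_I$.

**Full Disentanglement.** The learned model is *fully disentangled* if $C(i):=C(\{i\})$ holds for every $i$.

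### 3.3 Relation to the Deterministic Definitions

Suppose both generators are deterministic and invertible and have the same law of $X$. Then $C(I)$ says that $S_I$ and $Z_I$, viewed as functions of $X$, determine each other. This is the conjunction of generator and encoder consistency in Shu et al. (2020). By their calculus, our notion of full disentanglement then agrees with theirs.

## 4 A Calculus of Noisy Disentanglement

Without noise, matching on $I$ gives consistency on $I$. With noise the two properties separate. The following rules hold for models in $\mathcal H(\mathcal I)$ when the sets in the premises belong to $\mathcal I$.

> **Matching and Consistency**
>
> $C(I)\Rightarrow M(I)$, but $M(I)\not\Rightarrow C(I)$. If $X$ determines $S_I$, then $M(I)\Leftrightarrow C(I)$.
>
> **Intersection Rule**
>
> $M(I)\wedge M(J)\Rightarrow M(I\cap J)$.
>
> **No Union Rule**
>
> $C(I)\wedge C(J)\not\Rightarrow C(I\cup J)$.
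>
> **Descent Rule** (for $3\le k\le n-1$ and an informative oracle with a $k$-nondegenerate prior)
>
> $\bigwedge_{|I|=k}M(I)\ \Rightarrow\ \bigwedge_{|I|<k}C(I)$.

The descent rule is our main result, and its conditions are defined next. The other rules are proved in Appendix B.2.

## 5 Formalizing Guarantees under Unknown Noise

**Informative Oracles.** One ambiguity is unavoidable for very weak observations. If $p(s\mid x)\le2p(s)$ everywhere, then $2p(s)-p(s\mid x)$ is the posterior of a second model with the same match-pairing distributions. We call it the *mirror*. We call an oracle *informative* if, for some $i\ne j$ and some set $B$,
$$\Pr[(S_i,S_j)\in B\mid X]>2\Pr[(S_i,S_j)\in B]$$
with positive probability.

**Sufficiency.** A design $\mathcal I$ is *sufficient at the prior $p$* if, for every informative oracle in $\mathcal H(\mathcal I)$ with prior $p$, every model in $\mathcal H(\mathcal I)$ that matches it on $\mathcal I$ is fully disentangled. Since this quantifies over all generators in the class, the guarantee cannot come from a chosen noise model or architecture.

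**Nondegenerate Priors.** Fix a nonempty set $I$, an index $j\notin I$, and a value $t$ of $S_I$. Let $H_t$ be the real Hilbert space of mean-zero, square-integrable functions of $S_j$ under $p(\cdot\mid S_I=t)$. For each $l\notin I\cup\{j\}$, define the self-adjoint operator on $H_t$
$$A^l_tf=\mathbb E\big[\,\mathbb E[f(S_j)\mid S_l,S_I=t]\;\big|\;S_j,S_I=t\,\big].$$
Its spectrum consists of the squared nonlinear canonical correlations of $S_j$ with $S_l$ given $S_I=t$ (cf. Breiman & Friedman, 1985).

We call $p$ *$k$-nondegenerate* if, whenever $1\le|I|\le k-2$ and $j\notin I$, the following hold on a set of values $t$ of full measure.

- **(N1)** The operators $A_t^l$, for $l\notin I\cup\{j\}$, are nonzero, and their only common closed invariant subspaces are $0$ and $H_t$.
- **(N2)** The list of spectra $(\operatorname{spec}A^l_t)_l$ determines $t$.

For binary factors and $k=3$, the space $H_t$ is a line and $A_t^l=\operatorname{Corr}(S_j,S_l\mid S_i=t)^2$. The conditions then say that these numbers are nonzero and that, for each $i\neq j$, at least one of them changes with $t$.

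## 6 Analysis of Weak Supervision Methods

### 6.1 Guarantees from Match Pairing

**Theorem 1.** *Let $3\le k\le n-1$, and suppose that every $k$-element subset of $[n]$ is an intersection of members of $\mathcal I$. Let the oracle and the learned model belong to $\mathcal H(\mathcal I)$, let $p$ be $k$-nondegenerate, and let $M(I)$ hold for all $I\in\mathcal I$. Then there are relabelings $\varphi_1,\dots,\varphi_n$ and one sign $w\in\{1,-1\}$ such that, with $\varphi_J=(\varphi_i)_{i\in J}$:*

1. *For $|J|\le k$, we have $\varphi_J(S_J)\overset d=Z_J$.*
2. *For $|J|\le k-1$, every measurable $B$, and almost every $x$,*
$$\Pr[Z_J\in\varphi_J(B)\mid X=x]=w\Pr[S_J\in B\mid X=x]+(1-w)\Pr[S_J\in B].$$

*If the oracle is informative, then $w=1$. In that case $C(J)$ holds for all $|J|\le k-1$, and the learned model is fully disentangled.*

The learned prior is not assumed to be nondegenerate. Neither generator needs to be smooth, and the learner need not know the dimensions or cardinalities of the factors. The design can also be small. By a union bound, $\lceil64\ln n\rceil$ uniformly random subsets satisfy the intersection condition for $k=3$ with probability at least $5/6$.

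**Theorem 2.** *Let $3\le k\le n-1$.*

1. *Suppose $S_i$ takes $m_i\ge2$ values, and $m_j-1\le\sum_{l\in L}(m_l-1)$ for every $j$ and every set $L$ of $n-k+1$ other indices. (This holds if the $m_i$ are equal.) Then Lebesgue-almost every prior is $k$-nondegenerate.*
2. *Suppose $S_i\in[0,1]^{d_i}$ with $d_i\ge1$, and let $r\in\{0,1,\dots,\infty\}$. Then the $k$-nondegenerate priors contain a dense $G_\delta$ subset of the strictly positive $C^r$ densities.*

The proof of Theorem 1 has three stages. First, the pair distributions determine the spaces $L^2(S_I)$ as abstract Hilbert spaces, together with their inclusions. Second, the angles between these spaces contain the conditional correlations of $S_j$ with the other factors given $S_i$. Because these correlations vary with $S_i$, they separate its values. Third, the values of $S_i$ and $S_j$ must fit together as the rows and columns of one table, and this leaves only a sign undetermined.

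### 6.2 Limits of Paired Supervision

Call a model *uniformly noisy* if:

- its prior has a density with respect to the product of its marginals that is bounded away from $0$ and $\infty$;
- the law of $(S,X)$ has such a density with respect to the product of the laws of $S$ and $X$;
- $\mathbb E[u(S)\mid X]=0$ implies $u=0$ for every square-integrable $u$.

Such a model lies in $\mathcal H(\mathcal I)$ for every design.

**Theorem 3.** *Let the oracle be uniformly noisy, with no factor supported on two points. In each case below there is a uniformly noisy learned model with the stated properties.*

- *(a) $M(I)$ holds for all $|I|\le2$, and $C(1)$ fails.*
- *(b) If $S_1$ is independent of $(S_2,\dots,S_n)$: $M(I)$ holds for all $I\subseteq[n]$, and $C(1)$ fails.*
- *(c) For any given nonempty $I$: $M(I)$ holds, $C(J)$ holds for all $J\not\supseteq I$, and $C(I)$ fails.*
- *(d) If the factors are real and atomless: rank pairing is matched on every factor, and $C(1)$ fails.*

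So in Theorem 1 the number three cannot be lowered, dependence cannot be dropped, and the posteriors of $k$ factors jointly cannot be recovered from $k$-sharing.

**Corollary 1.** *Consider positive $C^r$ priors on a product of cubes, and let $1\le k\le n-1$. If $k\ge3$, then $k$-sharing is sufficient at a dense $G_\delta$ set of priors. If $k\le2$, it is sufficient at none.*

### 6.3 Combining Share Pairing and Rank Pairing

By Theorem 3, share pairing and rank pairing each lose their guarantee under noise. Together they regain it.

**Theorem 4.** *Let $S_i$ be real and atomless, and suppose $\mathbb E[u(S_i)\mid X]=0$ implies $u=0$ for square-integrable $u$. Every model with real $Z_i$ that matches both share pairing and rank pairing on factor $i$ satisfies $C(i)$, with an increasing relabeling. No other assumption on either model is needed.*

### 6.4 A Recovery Procedure for Finite Models

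**Proposition 1.** *Let $S$ and $X$ be finite with known cardinalities, and let the oracle and design satisfy the hypotheses of Theorem 1 with $k=3$. Fix $i\neq j$. There is a randomized procedure, built from eigendecompositions and linear systems, that takes the pair probability tables with error at most $\delta$ and returns two tables. Almost surely, as $\delta\to0$, they are within $O(\delta)$ of the law of $(S_i,S_j,X)$ and of its possibly signed mirror, up to relabeling. The constant depends on the oracle and the random draw.*

With $N$ pairs per dataset, the error is therefore $O_P(N^{-1/2})$.

## 7 Conclusion

Weak supervision by pairs can identify the factors of variation even when no observation determines them and the noise is unknown. For $k$-sharing with generic dependence, three shared factors are necessary and sufficient. For independent continuous factors, rankings can supply the missing information.

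Three questions remain open. Our results for continuous factors concern exact distribution matching, and we give no rates for them. Theorem 1 requires completeness of the learned model, just as the deterministic theory requires its invertibility, and we do not know how far this can be weakened. Finally, we have not classified all irregular designs.

# Appendix

Appendix A compares our guarantees with earlier ones. Appendix B contains the proofs.

## A Connections to Existing Guarantees

**The factors need not be functions of the observation.** Shu et al. (2020) and the later paired-data results cited in Section 1 assume that they are. Yao et al. (2024) let each view depend on only some of the factors, but the view determines those factors. Karakasis & Saad (2026) discuss the same restriction in multiview learning.

**The noise is neither known nor additive.** Khemakhem et al. (2020) allow known additive noise, and Hälvä et al. (2021) allow unknown additive noise. Squires & Ravikumar (2026) treat classes of kernels that factor through one fixed base kernel. With two noisy views, Gresele et al. (2019) recover the sources up to their componentwise corruptions.

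**No third view or anchor is used.** Hu & Schennach (2008), Allman et al. (2009) and Zheng et al. (2025) work with three conditionally independent measurements. Our completeness assumption comes from this literature, as does the idea of locating latent values in the spectrum of an observable operator. Vandermeulen & Scott (2019) identify finite mixtures from pairs under joint irreducibility, an anchor-type condition that uniformly noisy models violate. The rotations in Theorem 3 extend the obstruction of Chang (1996) to several datasets that must all be matched at once.

**The conclusion is stronger than linear identifiability.** Pairs are known to reveal posterior information up to a linear map (Tosh et al., 2021), and Lemma 1 is a statement of this kind. It allows a value of $Z_i$ to represent a signed mixture of values of $S_i$. Theorem 1 removes that ambiguity.

## B Proofs

### B.1 Notation and Standard Facts

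All Hilbert spaces are real, and "unitary" means a surjective linear isometry. Let $\mu$ be the law of $X$. It is common to both models once any supervision is matched.

Let $V_I\subseteq L^2(p)$ be the functions of $S_I$, and let $P_I$ be the conditional expectation onto $V_I$. We abbreviate $V_{\{i,j\}}$ to $V_{ij}$. Define $\Gamma:L^2(p)\to L^2(\mu)$ by $\Gamma u=\mathbb E[u\mid X]$, so that $\Gamma^*f=\mathbb E[f(X)\mid S]$. Assumption 2 says that $\Gamma$ is injective on $\mathcal V=\sum_{I\in\mathcal I}V_I$. Hats denote the corresponding objects for the learned model.

In a match pair on $I$, the observations are i.i.d. given $S_I$. Hence
$$\mathbb E[f(X)f'(X')]=\langle P_I\Gamma^*f,\;P_I\Gamma^*f'\rangle.\tag{1}$$

We use three standard facts.

- **(F1)** Under Assumption 1, $V_I\cap V_J=V_{I\cap J}$. Also, for $j\notin I$, a nonconstant function of $S_j$ is nonconstant given $S_I=t$ for almost every $t$. Both follow from Fubini's theorem for the product of the marginals.
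- **(F2)** A countable family of Borel sets that separates the points of a standard Borel space generates its $\sigma$-algebra (Kechris, 1995).
- **(F3)** A measure-preserving isomorphism between the measure algebras of two standard probability spaces is induced by a measure-preserving relabeling (von Neumann, 1932).

### B.2 Calculus of Noisy Disentanglement

The first lemma uses the factorization argument of Douglas (1966).

**Lemma 1.** *Let both models lie in $\mathcal H(\mathcal I)$, with $M(I)$ for all $I\in\mathcal I$. There is a linear bijection $U:\hat{\mathcal V}\to\mathcal V$ with $\Gamma U=\hat\Gamma$ and $U1=1$. For every intersection $J$ of members of $\mathcal I$, it restricts to a unitary $\hat V_J\to V_J$. If $I\subseteq J$ are two such intersections, then $U\hat P_I=P_IU$ on $\hat V_J$.*

*Proof.* Let $I\in\mathcal I$. Since $\Gamma$ is injective on $V_I$, the range of $P_I\Gamma^*$ is dense in $V_I$, and likewise with hats. By (1), the map $\hat P_I\hat\Gamma^*f\mapsto P_I\Gamma^*f$ extends to a unitary $U_I:\hat V_I\to V_I$. For $v\in\hat V_I$,
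$$\langle\Gamma U_Iv,f\rangle=\langle U_Iv,P_I\Gamma^*f\rangle=\langle v,\hat P_I\hat\Gamma^*f\rangle=\langle\hat\Gamma v,f\rangle .$$
So $\Gamma U_I=\hat\Gamma$ on $\hat V_I$, and therefore $\Gamma\mathcal V=\hat\Gamma\hat{\mathcal V}$.

Put $U=(\Gamma|_{\mathcal V})^{-1}\hat\Gamma$. This is a bijection that extends every $U_I$ and fixes $1$. A bijection preserves intersections, so (F1) gives the claim about $J$. Finally, a unitary $\hat V_J\to V_J$ that maps $\hat V_I$ onto $V_I$ intertwines the orthogonal projections onto them. ∎

We can now verify the rules of Section 4 other than descent. The pair law on $I$ depends only on the law of $(S_I,X)$, so $C(I)$ implies $M(I)$. Lemma 1 for the design $\{I,J\}$ gives $\hat\Gamma\hat P_{I\cap J}\hat\Gamma^*=\Gamma P_{I\cap J}\Gamma^*$, which is $M(I\cap J)$ by (1).

Suppose $X$ determines $S_I$ and $M(I)$ holds. Then $\Gamma$ is isometric on $V_I$, so $\hat\Gamma=\Gamma U$ is isometric on $\hat V_I$, and $X$ determines $Z_I$. Since $\Gamma V_I=\hat\Gamma\hat V_I$, these two functions of $X$ generate the same $\sigma$-algebra up to null sets. This gives $C(I)$.

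The two non-implications follow from Theorem 3(c).

### B.3 The Commutant Lemma

Fix $I$ and $j$ for which (N1) and (N2) hold. Let $W=V_{I\cup\{j\}}\ominus V_I$. An element $f\in W$ has sections $f_t\in H_t$. The self-adjoint operator
$$A^l=P_{I\cup\{j\}}P_{I\cup\{l\}}|_W$$
acts by $(A^lf)_t=A_t^lf_t$.

**Lemma 2.** *Every bounded self-adjoint operator $T$ on $W$ that commutes with all the $A^l$ is multiplication by a unique bounded function of $S_I$.*

*Proof.* Uniqueness follows from (F1). Call a closed subspace of $W$ *stable* if it is invariant under the $A^l$ and under multiplication by bounded functions of $S_I$.

We first show that every stable subspace $W_0$ has the form $\mathbf 1_NW$. Take a countable dense subset of $W_0$, and let $N$ be the set of $t$ at which one of its members has a nonzero section. Then $W_0\subseteq\mathbf 1_NW$.

Let $f'\in\mathbf 1_NW$ be orthogonal to $W_0$. Then $f'\perp a\,\pi f$ for every bounded $a(S_I)$, every finite product $\pi$ of the $A^l$ (including the empty one), and every $f$ in the countable set. Hence, for almost every $t$, the section $f'_t$ is orthogonal to all the vectors $\pi_tf_t$. For $t\in N$, their closed span is a nonzero invariant subspace, so it equals $H_t$ by (N1). Thus $f'=0$.

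Now fix $l$ and an open interval $\Delta$ with rational endpoints. Let $\chi$ be continuous and nonzero exactly on $\Delta$. Polynomial approximation gives $(\chi(A^l)f)_t=\chi(A^l_t)f_t$. Consider
$$N_{l,\Delta}=\{t:\chi(A_t^l)\ne0\}=\{t:\operatorname{spec}A_t^l\cap\Delta\ne\emptyset\}.$$
Let $B$ range over a countable generating algebra for $S_j$. The sections of the functions $\mathbf 1_B-P_I\mathbf 1_B$ span a dense subspace of each $H_t$. Testing on them shows that $N_{l,\Delta}$ is measurable, and that it is the set $N$ of the stable subspace
$$\overline{\operatorname{span}}\{\pi\chi(A^l)f:\ f\in W,\ \pi\text{ a finite product}\}.$$
This subspace is invariant under $T$. Since $T$ is self-adjoint, it commutes with multiplication by $\mathbf 1_{N_{l,\Delta}}$.

The sets whose indicators commute with $T$ form a $\sigma$-algebra containing the null sets. By (N2), the countably many sets $N_{l,\Delta}$ separate the points of a set of full measure. By (F2), $T$ therefore commutes with every bounded function of $S_I$.

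The spectral subspaces of $T$ are now stable. So every spectral projection of $T$ is multiplication by an indicator function of $S_I$, and the spectral theorem gives the claim. ∎

### B.4 Match Pairing Guarantee

*Proof of Theorem 1.* Since $k\le n-1$, every set of size at most $k$ is an intersection of $k$-element sets. Lemma 1 thus applies to all such sets. On the corresponding spaces $U$ preserves expectations, because it is unitary and fixes $1$.

**Step 1: $U$ transports multiplication on a subspace.** Fix $i\ne j$, and let $b$ be a bounded function of $Z_i$. Multiplication by $b$ is self-adjoint on $\hat V_{ij}\ominus\hat V_i$ and commutes with each $\hat P_{ij}\hat P_{il}$. By Lemma 1 on $\{i,j,l\}$, the map $U$ carries this operator to $A^l$. Lemma 2 with $I=\{i\}$ gives a unique bounded function $\bar b$ of $S_i$ such that
$$U(bf)=\bar b\,Uf\qquad(f\in\hat V_{ij}\ominus\hat V_i).\tag{2}$$
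The map $b\mapsto\bar b$ is linear, multiplicative and unital. It is injective by (F1) for $q$.

Exchanging $i$ and $j$ gives a map $c\mapsto\bar c$ from bounded functions of $Z_j$ to bounded functions of $S_j$, with the same properties.

**Step 2: The defect in (2) is governed by one scalar.** For arbitrary $f\in\hat V_{ij}$, set
$$D_bf=U(bf)-\bar b\,Uf,\qquad D_cf=U(cf)-\bar c\,Uf .$$
By (2), $D_b=D_b\hat P_i$, and so $D_b$ takes values in $V_i$. Likewise $D_c=D_c\hat P_j$ takes values in $V_j$. Expanding $U(bcf)$ in both orders gives
$$\bar b\,D_cf-\bar c\,D_bf=D_c(bf)-D_b(cf).$$

By Assumption 1, this holds almost everywhere for $p_i\otimes p_j$. Center both sides in $s_i$ and then in $s_j$ under this product measure. The right side vanishes, since it is a function of $s_j$ minus a function of $s_i$. Writing $v^\circ=v-\mathbb Ev$, we obtain
$$\bar b^\circ(s_i)\,(D_cf)^\circ(s_j)=(D_bf)^\circ(s_i)\,\bar c^\circ(s_j).\tag{3}$$

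Fix nonconstant $b_0$ and $c_0$. By injectivity, $\bar b_0^\circ$ and $\bar c_0^\circ$ are nonzero. Define the bounded linear functional $\lambda(f)=\langle D_{c_0}f,\bar c_0^\circ\rangle/\|\bar c_0^\circ\|^2$. Using (3) first with $c=c_0$ and then with $b=b_0$ gives, for all $b$ and $c$,
$$(D_bf)^\circ=\lambda(f)\,\bar b^\circ,\qquad(D_cf)^\circ=\lambda(f)\,\bar c^\circ .$$
It follows that $\lambda=\lambda\hat P_i=\lambda\hat P_j$. The vector representing $\lambda$ therefore lies in $\hat V_i\cap\hat V_j$, which consists of constants. So $\lambda(f)=(w-1)\mathbb Ef$ for some real $w$.

Put $U'f=Uf+(w-1)\mathbb Ef$, so that $\mathbb E\,U'f=w\,\mathbb Ef$. With $\equiv$ denoting equality up to an additive constant, we have shown
$$U'(bf)\equiv\bar b\,U'f,\qquad U'(cf)\equiv\bar c\,U'f\qquad(f\in\hat V_{ij}).\tag{4}$$

**Step 3: Two factors are identified.** Taking $f=1$ in (4) gives $U'b=w\bar b+\kappa(b)$ for a constant $\kappa(b)$. Since $Ub_0$ is not constant, $w\ne0$. Applying (4) to the product $b_0b$ gives
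$$w\bar b_0\bar b\equiv\bar b_0\,(w\bar b+\kappa(b)),$$
which forces $\kappa(b)=0$. Thus $U'b=w\bar b$, and taking expectations gives $\mathbb E\bar b=\mathbb Eb$. Consequently
$$Ub^\circ=w\,\bar b^\circ.\tag{5}$$

By multiplicativity, $\mathbb E\bar b^2=\mathbb Eb^2$. Since $U$ is isometric, (5) yields $w^2=1$. It also shows that $b\mapsto\bar b$ extends to a unitary from $\hat V_i$ onto $V_i$. This map sends indicators to indicators and preserves Boolean operations and measure. The images of the indicators span a dense subspace of $V_i$, so the map is an isomorphism of measure algebras. By (F3), $\bar b=b\circ\varphi_i$ for a measure-preserving relabeling $\varphi_i$. In the same way, $\bar c=c\circ\varphi_j$ and $Uc^\circ=w\bar c^\circ$.

Since $U$ is isometric on $\hat V_{ij}$, we get $\mathbb E[bc]=\mathbb E[\bar b\bar c]$. Hence $(\varphi_i(S_i),\varphi_j(S_j))\overset d=(Z_i,Z_j)$. By (4), $U'(bc)\equiv w\bar b\bar c$, and the two sides have equal expectations, so they are equal. Products $bc$ span a dense subspace of $\hat V_{ij}$. Therefore, on $\hat V_{ij}$,
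$$Uf=U_0f,\qquad\text{where }U_0f:=w\,f\circ\varphi+(1-w)\,\mathbb Ef.\tag{6}$$

**Step 4: The relabelings and the sign do not depend on the pair.** Let $i,j,l$ be distinct. Let $\bar b$ and $\tilde b$ be the images of $b$ obtained from the pairs $\{i,j\}$ and $\{i,l\}$. For $f\in\hat V_{ij}\ominus\hat V_i$, we have $\hat P_{il}(bf)=b\hat P_{il}f$ and $\hat P_{il}f\in\hat V_{il}\ominus\hat V_i$. Applying $U$ and (2) gives
$$(\bar b-\tilde b)P_{il}Uf=0 .$$
So $(\bar b-\tilde b)A^l=0$ on $V_{ij}\ominus V_i$. Since $A^l_t\neq0$ almost everywhere, $\bar b=\tilde b$. By (5), the two pairs have the same sign. Any two pairs are linked through overlapping pairs, so $w$ is global.

**Step 5: Induction on the number of factors.** Let $2\le m\le k-1$. Suppose that $\varphi_J(S_J)\overset d=Z_J$, and that (6) holds on $\hat V_J$, whenever $|J|\le m$.

A set $J$ of size at most $\min(k,m+2)$ splits into two sets $J_1,J_2$ of size at most $m$. For bounded mean-zero $f_1\in\hat V_{J_1}$ and $f_2\in\hat V_{J_2}$, the isometry of $U$ on $\hat V_J$ gives
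$$\mathbb E[f_1f_2]=\mathbb E[(f_1\circ\varphi)(f_2\circ\varphi)].$$
Hence $\varphi_J(S_J)\overset d=Z_J$ for these $J$. If $m=k-1$, the induction is complete.

Otherwise, take $|I|=m\le k-2$ and $j\notin I$. The priors agree under $\varphi$ on every set $I\cup\{j,l\}$. On each such set, $U_0$ is therefore unitary and intertwines the conditional expectations, as does $U$. So $UU_0^{-1}$ is a unitary of $W=V_{I\cup\{j\}}\ominus V_I$ that commutes with all the $A^l$.

The orthogonal projection onto its fixed space also commutes with the $A^l$. By Lemma 2, this fixed space is $\mathbf 1_NW$ for some $N$. By the induction hypothesis, it contains $u-P_Iu$ for every $u\in V_j$. For nonconstant $u$, almost every section of this function is nonzero by (F1). Thus $N$ has full measure, and (6) holds on $\hat V_{I\cup\{j\}}$.

**Step 6: Conclusion.** Step 5 proves part 1. Part 2 is the identity $\hat\Gamma=\Gamma U_0$ applied to the indicator of $\varphi_J(B)$. If $w=-1$, nonnegativity of the learned posterior gives $\Pr[S_J\in B\mid X]\le2\Pr[S_J\in B]$ for all $|J|=2$. So the oracle is not informative. ∎

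### B.5 Genericity of Nondegenerate Priors

*Proof of Theorem 2.* There are finitely many pairs $(I,j)$, so we fix one. At least $n-k+1\ge2$ indices $l$ remain. Write $t=s_I$, $y=s_j$ and $z=s_l$, and take densities with respect to uniform probability measures.

Multiplication by $\sqrt{p(y\mid t)}$ identifies $H_t$ with the orthogonal complement of $\sqrt{p(y\mid t)}$ in $L^2(dy)$. Define $H^l_t\subset L^2(dz)$ in the same way. Then $A_t^l=(K^l_t)^*K_t^l$, where $K_t^l:H_t\to H_t^l$ has kernel
$$\frac{p(t,y,z)-p(t,y)p(t,z)/p(t)}{\sqrt{p(t,y)\,p(t,z)}}.\tag{7}$$

We perturb $p$ by $\sum_l\delta_l(s_I,s_j,s_l)$, where each $\delta_l$ integrates to zero in $y$ and in $z$ separately. This leaves $p(t,y)$ and every $p(t,z)$ unchanged. For each $l$, it adds exactly $\delta_l$ to the numerator of (7).

**Finite factors.** Slice the interior of the simplex into translates of this space of perturbations. On each slice, the matrices $(K_t^l)_{t,l}$ are affine coordinates. By Fubini's theorem, it suffices to check (N1) and (N2) almost surely for independent standard Gaussian matrices.

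The largest eigenvalues for different $t$ are almost surely different, which gives (N2). Each $A_t^l$ has $\min(m_j-1,m_l-1)$ simple nonzero eigenvalues. The corresponding eigenvector frames are uniformly distributed and independent over $l$. Almost surely, no two of these eigenvectors with different $l$ are orthogonal. By the cardinality condition, they almost surely span $H_t$.

A common invariant subspace either contains each such eigenvector or is orthogonal to it, because the eigenvalue is simple. Non-orthogonal eigenvectors must fall in the same case. Since there are at least two values of $l$, all of them do. This proves (N1).

**Continuous factors.** The positive $C^r$ densities form a Baire space in which the polynomial ones are dense. Choose two values of $l$, and call their operators $A_t$ and $B_t$. Extended by zero to $L^2(dy)$, all the operators are compact and norm-continuous in $(p,t)$.

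For $\eta\in\{1,\frac12,\frac13,\dots\}$ and $f$ in a countable dense subset of $L^2(dy)$, define two sets of priors.

- $\mathcal O_\eta$ contains $p$ if $\operatorname{spec}A_t\ne\operatorname{spec}A_{t'}$ whenever $|t-t'|\ge\eta$.
- $\mathcal O_{f,\eta}$ contains $p$ if the following holds on a set of $t$ of Lebesgue measure greater than $1-\eta$: every $A_t^l$ is nonzero, the top eigenvalue of $A_t$ is simple with eigenvector $u_t$, and
$$\operatorname{dist}\Big(f,\ \operatorname{span}\big\{\sqrt{p(\cdot\mid t)},\,u_t,\,B_tu_t,\,B_t^2u_t,\dots\big\}\Big)<\eta .$$

The first set is open by compactness, since spectra of self-adjoint operators are continuous in the Hausdorff metric. The condition in the second is open in $(p,t)$, so that set is open by Fatou's lemma.

A prior in all these sets satisfies (N2). Moreover, for almost every $t$, the vectors $B_t^mu_t$ span a dense subspace of $H_t$. Given a common closed invariant subspace, either it or its orthogonal complement contains $u_t$, and that one equals $H_t$. So (N1) holds. It remains to prove that each set is dense.

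Let $p$ be a positive polynomial density. Choose increasing spaces $F_N$, with $\dim F_N=N$, that exhaust the polynomials in $y$ with integral zero. Choose $F_N^l$ likewise for $z$. The spaces $H_{t,N}=F_N/\sqrt{p(t,\cdot)}$ increase to a dense subspace of $H_t$. Take $N$ so large that:

- the numerator of (7) lies in $F_N\otimes F_N^l$ for all $t$ and $l$;
- $f$ is within distance less than $\eta$ of $\mathbb R\sqrt{p(\cdot\mid t)}+H_{t,N}$ on a set of $t$ of measure greater than $1-\eta$;
- $N>2d$, where $d$ is the dimension of $t$.

Let $\mathcal D$ be the finite-dimensional space of perturbations $\delta=(\delta_l)_l$ for which $\delta_l(t,\cdot,\cdot)\in F_N\otimes F^l_N$ is affine in $t$. Each perturbed $K_t^l$ vanishes on the orthogonal complement of $H_{t,N}$. In Gram–Schmidt bases, it is an $N\times N$ matrix depending smoothly on $(t,\delta)$, for $t$ in a neighborhood of the cube.

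For fixed $t$, the map $\delta\mapsto(K^l_t)_l$ is affine and onto all tuples of such matrices. For almost every tuple, all the matrices are nonzero, $A_t$ and $B_t$ have simple eigenvalues on $H_{t,N}$, and no eigenvector of $B_t$ there is orthogonal to $u_t$. The vectors $B^m_tu_t$ then span $H_{t,N}$. By Fubini's theorem, $p+\sum_l\delta_l\in\mathcal O_{f,\eta}$ for almost every small $\delta$.

Next, let $\Sigma$ be the semialgebraic set of pairs of $N\times N$ matrices with the same set of nonzero singular values. Given the first matrix, the second lies in finitely many orbits of $O(N)\times O(N)$, each of dimension at most $N^2-N$. So $\Sigma$ is a finite union of smooth manifolds of codimension at least $N$.

Take $l$ to be the index defining $A_t$. On $\{t\ne t'\}$, the map $(t,t',\delta)\mapsto(K^l_t,K^l_{t'})$ is a submersion, because an affine function can take arbitrary values at two points. The preimage of $\Sigma$ is thus a union of finitely many manifolds of dimension at most $2d+\dim\mathcal D-N<\dim\mathcal D$. Its projection to $\mathcal D$ is null. Hence $p+\sum_l\delta_l\in\mathcal O_\eta$ for almost every small $\delta$.

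Both families of open sets are dense, and Baire's theorem completes the proof. ∎

### B.6 Impossibility Results

*Proof of Theorem 3.* Let $\nu$ be the product of the marginals of $p$, and identify priors with their densities with respect to $\nu$. Let $\rho(s,x)$ be the density of $(S,X)$ with respect to $p\otimes\mu$. The operators below are bounded on both $L^\infty(\nu)$ and $L^2(\nu)$, and we use the larger of the two operator norms.

In each case we construct, for a parameter $\alpha\to0$, densities $q\to p$ uniformly and operators $\Phi\to\mathrm{Id}$ such that
$$\Phi1=1,\qquad\mathbb E_q\Phi f=\mathbb E_pf .$$
Each $q$ will have the same one-factor marginals as $p$. Define the learned model by the density $\Phi\rho(\cdot,x)$ with respect to $q\otimes\mu$. For small $\alpha$, this density is bounded away from $0$ and $\infty$, and the joint law has marginals $q$ and $\mu$. We have $\hat\Gamma=\Gamma\Phi^*$, where $\Phi^*:L^2(q)\to L^2(p)$ is the adjoint. As $\Phi$ is invertible, the learned model is uniformly noisy.

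We use two criteria.

*(i) If $\hat P_I\Phi=RP_I$ for a unitary $R:V_I\to\hat V_I$, then $M(I)$ holds.* Indeed, the pair law has density $\langle P_I\rho(\cdot,x),P_I\rho(\cdot,x')\rangle$ with respect to $\mu\otimes\mu$.

*(ii) If $q_I=p_I$ and $\hat P_I\Phi=RP_I$, where $0<\|R-\mathrm{Id}\|<1$ on $V_I$, then $C(I)$ fails.* Indeed, $C(I)$ would give $\Gamma(b\circ\varphi)=\hat\Gamma b=\Gamma R^*b$ for a measure-preserving relabeling $\varphi$. Then $Rb=b\circ\varphi^{-1}$. So $R$ would send each indicator to an indicator at $L^\infty$ distance less than one from it, forcing $R=\mathrm{Id}$.

**(a)** Let $R$ rotate by the angle $\alpha$ the plane spanned by two bounded, orthonormal, mean-zero functions of $s_1$, and fix its orthogonal complement. Let it act on functions of $s$ through the first variable. Set
$$q=Rp,\qquad\Phi_0f=R(fp)/q .$$
The operator $R$ preserves integrals in $s_1$ and commutes with integration in the other variables. Hence $q_I=p_I$ and $\hat P_I\Phi_0=P_I$ when $1\notin I$. Also $q_1=p_1$ and $\hat P_1\Phi_0=RP_1$. It remains to correct $\Phi_0$ on the sets $\{1,j\}$.

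Fix $j\neq1$ and work with functions of $(s_1,s_j)$. Let $Q_1=\hat P_1-\mathbb E_q$ and $Q_j=\hat P_j-\mathbb E_q$, and choose $\varepsilon>0$ with $q_{1j}\ge\varepsilon$ for all small $\alpha$. On mean-zero functions of $s_j$, the operator $Q_1$ has the nonnegative kernel $q_{1j}-\varepsilon$, whose integrals in either variable equal $1-\varepsilon$. So its norm there is at most $1-\varepsilon$, and symmetrically for $Q_j$. Thus $\mathrm{Id}-Q_1Q_j$ is invertible.

Solving the normal equations shows that the $q$-orthogonal projection onto the additive functions $a(s_1)+c(s_j)$ is
$$\Pi_q=\mathbb E_q+\Lambda^q_1+\Lambda^q_j,\qquad\Lambda_1^q=(\mathrm{Id}-Q_1Q_j)^{-1}Q_1(\mathrm{Id}-Q_j),$$
with $\Lambda_j^q$ defined symmetrically. These operators are norm-continuous in $\alpha$. Define $\Theta:V_{1j}\to\hat V_{1j}$ by
$$\Theta=\Pi_p+(R-\mathrm{Id})\Lambda_1^p+(\mathrm{Id}-\Pi_q)(\mathrm{Id}-\Pi_p).$$

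On additive functions, $\Theta(a+c)=Ra+c$. This restriction is unitary onto the additive functions, because $\int(Ra)\,c\,q\,d\nu=\int a\,c\,p\,d\nu$. Moreover, $\Theta$ maps their $p$-orthogonal complement into their $q$-orthogonal complement. Its adjoint is
$$\Theta^*=\Pi_q+(R^{-1}-\mathrm{Id})\Lambda_1^q+(\mathrm{Id}-\Pi_p)\frac{q_{1j}}{p_{1j}}(\mathrm{Id}-\Pi_q).$$
Both $\Theta$ and $\Theta^*$ tend to $\mathrm{Id}$, and $\Theta^*\Theta$ fixes the additive functions. So $R_j=\Theta(\Theta^*\Theta)^{-1/2}$, defined by the binomial series, is unitary, tends to $\mathrm{Id}$, and sends $a+c$ to $Ra+c$. In particular, $\hat P_1R_j=RP_1$ and $\hat P_jR_j=P_j$.

Let $\Delta_j=R_jP_{1j}-\hat P_{1j}\Phi_0$. Then $\Delta_j\to0$, $\Delta_j1=0$, and $\hat P_1\Delta_j=\hat P_j\Delta_j=0$. Put
$$\Phi=\Phi_0+\sum_{j\ne1}\frac{q_{1j}}q\,\Delta_j .$$
The function $q_{1j}\Delta_jf$ depends only on $(s_1,s_j)$ and integrates to zero in each variable. So the $j$th correction is annihilated by $\hat P_I$ unless $I\supseteq\{1,j\}$, while $\hat P_{1j}\Phi=R_jP_{1j}$. Criterion (i) applies to every $|I|\le2$, and criterion (ii) applies to $\{1\}$.

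**(b)** Take $q=p$ and $\Phi=\mathrm{Id}+(R-\mathrm{Id})P_1$, with $R$ as in (a). This operator is unitary. It commutes with $P_I$ when $1\in I$. When $1\notin I$, independence gives $P_I\Phi=\Phi P_I=P_I$. Both criteria apply.

**(c)** Take $q=p$. Choose two linearly independent functions of the form $\prod_{i\in I}u_i(s_i)/p_I$, where each $u_i$ is bounded with mean zero. Let $R$ rotate their span in $V_I$ by the angle $\alpha$, and set
$$\Phi=\mathrm{Id}+\frac{p_I}p(R-\mathrm{Id})P_I .$$
Then $P_I\Phi=RP_I$, so $M(I)$ holds and $C(I)$ fails. If $J\not\supseteq I$, integrating over a variable in $I\setminus J$ gives $P_J\Phi=P_J$. Hence $C(J)$ holds.

**(d)** Take $q=p$, and make $S_1$ uniform on $[0,1]$ by applying its distribution function. Let
$$\omega(f,f')=\iint_{t\ge t'}f(t)f'(t')\,dt\,dt'.$$
On the event $Y=1$, the rank pair for factor $1$ has density $\omega(P_1\rho(\cdot,x),P_1\rho(\cdot,x'))$. Together with $\mu$, this determines its law.

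Choose a bounded $u\ne0$ orthogonal to $1$ and $t$. Then $\omega(u,1)=0$, and $\omega(f,u)=-\omega(u,f)$ for every $f$. In particular, $\omega(u,u)=0$. It follows that
$$Rf=f+\alpha\,\omega(u,f)\,u$$
fixes $1$, preserves integrals and preserves $\omega$. It is not the identity, because $\omega(u,\cdot)\ne0$.

Set $\Phi=\mathrm{Id}+p^{-1}(R-\mathrm{Id})P_1$. Then $P_1\Phi=RP_1$, and $P_i\Phi=P_i$ for $i\ne1$. All the rank-pairing laws are unchanged, and criterion (ii) applies. ∎

*Proof of Corollary 1.* For $k\ge3$, combine Theorems 1 and 2.

For $k\le2$, draw $X$ from $\mathcal N(S,\sigma^2\mathrm{Id})$ conditioned to lie in the cube. The densities are continuous and positive on a compact set. If $\mathbb E[u\mid X]=0$, then the Gaussian convolution of a positively weighted copy of $u$ vanishes on the cube. By analyticity it vanishes everywhere, and the Fourier transform gives $u=0$. So this oracle is uniformly noisy.

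As $\sigma\to0$, we have $\mathbb E[\mathbf 1_B(S_1)\mid X]-\mathbf 1_B(S_1)\to0$ in $L^2$ for a small box $B$. So the oracle is informative for small $\sigma$. Now apply Theorem 3(a). ∎

### B.7 Share and Rank Pairing Guarantee

*Proof of Theorem 4.* In the learned model, $\Pr[Y=1]=(1+\Pr[Z_i=Z_i'])/2$. Matching therefore forces $Z_i$ to be atomless. Applying the distribution functions, we may assume that $S_i$ and $Z_i$ are uniform on $[0,1]$.

Define $Lf=\mathbb E[f(X)\mid S_i]$ and $\hat Lf=\mathbb E[f(X)\mid Z_i]$, both in $L^2[0,1]$. By hypothesis, $L$ has dense range. Share pairing gives $\|Lf\|=\|\hat Lf\|$. So $\hat L=TL$ for an isometry $T$ of $L^2[0,1]$, not yet known to be onto, with $T1=1$.

Let $\mathcal Ju(t)=\int_0^tu$. Rank pairs satisfy
$$\mathbb E[Yf(X)f'(X')]=\langle Lf,\mathcal JLf'\rangle,$$
so matching gives $T^*\mathcal JT=\mathcal J$.

Suppose $Tu=u$, and put $v=\mathcal Ju$. Then $T^*v=v$, so $\langle Tv,v\rangle=\|v\|^2=\|Tv\|^2$, and hence $Tv=v$. Starting from $u=1$, we find that $T$ fixes every polynomial. Thus $T=\mathrm{Id}$ and $\hat L=L$, so $(S_i,X)$ and $(Z_i,X)$ have the same law. ∎

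### B.8 Recovery Procedure

*Proof of Proposition 1.* We first use the exact pair tables $G_I$. Represent $u\in\mathcal V$ by the vector $\iota u=(\mathbb E[u\,\mathbf 1\{X=x\}])_x$. This representation is injective, and $\iota1=\mu$ is the vector of row sums of $G_I$.

1. By (1), $\iota V_I$ is the range of $G_I$, and $\langle u,v\rangle=(\iota u)^\top G_I^+(\iota v)$ on $V_I$, where $G_I^+$ is the pseudoinverse. Intersect these ranges to obtain the spaces $V_J$ for $|J|\le3$, with their inner products.

2. Form the operators $A^l$ on $V_{ij}\ominus V_i$, and solve for the self-adjoint operators commuting with them, as in Maehara & Murota (2011). By Lemma 2, these are the multiplications by functions of $S_i$. Project a Gaussian symmetric matrix onto this space. Almost surely its eigenspaces are the spaces $H_t$ of mean-zero functions supported on the row $S_i=t$. Obtain the spaces $H'_y$ for the columns $S_j=y$ in the same way.

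3. For each cell $a=(t,y)$, take the orthogonal complement in $V_{ij}$ of the constants, all $H_{t'}$ with $t'\ne t$, and all $H'_{y'}$ with $y'\ne y$. A function in this complement is constant on every other row and every other column, hence constant outside $a$. So the complement is the line through $\mathbf 1_a-p_a$, where $p_a$ is the probability of the cell.

4. Up to scale, the only linear relation among the vectors $\mathbf 1_a-p_a$ is that they sum to zero. Rescale nonzero generators of the lines so that they sum to zero. This gives $e_a=\gamma(\mathbf 1_a-p_a)$ with one unknown $\gamma\neq0$. For $a\ne a'$, we have $\langle e_a,e_{a'}\rangle=-\gamma^2p_ap_{a'}$. There are at least four cells, so these numbers determine the ratios of the $p_a$, then the $p_a$ themselves, and then $|\gamma|$.

5. Return the two tables $p_a\mu\pm\iota e_a/|\gamma|$. These are the law of $(S_i,S_j,X)$ and its mirror.

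For perturbed tables, symmetrize the inputs. Each range, intersection, commutant, eigenspace, complement and linear relation above is a spectral subspace of a symmetric matrix. It has known dimension and belongs to an isolated group of eigenvalues. Use the corresponding spectral subspace of the perturbed matrix, truncate pseudoinverses at the known rank, and symmetrize each $A^l$.

Spectral projections onto isolated groups of eigenvalues depend smoothly on the matrix. The remaining operations are smooth at the true values, where all denominators are nonzero. For almost every random draw, the procedure is therefore a smooth map near the true tables, up to the ordering of its output. Hence its error is $O(\delta)$. ∎
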